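# The Space Cost of Read-Only Cursors in Non-Blocking Doubly-Linked Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In Shafiei's non-blocking doubly-linked list, a cursor moves without writing to shared memory and keeps its place when its item is deleted. Memory is left to a garbage collector. We ask how much memory such cursors must keep alive. Our model has an ideal collector, opaque pointers and words of any fixed size.

Suppose the list never has more than $\ell$ items or $c$ cursors. We prove that every deterministic implementation with read-only moves can be forced to keep $(c-1)(\ell-1)$ words alive, even when operations never overlap. We give a non-blocking implementation from single-word Compare&Swap that always uses $O(c\ell)$ words, and at most $c\ell+O(c+\ell)$ when no operation is pending. It has the amortized step bounds of Shafiei's list, whose space is unbounded.

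For executions with $m\ge c^2$ updates and words of polylogarithmic size, the optimal cost per cursor is $\Theta(\min(\ell,\log m/\log\log m))$ objects, if the list itself may use space polynomial in its maximum length and $\log m$. Finally, suppose that space is bounded for bounded lists and that only updates write. Then constant amortized time for the other operations forces amortized time $\Omega(c)$ for updates, with a constant that depends on the word size and the implementation.

## 1 Introduction

Processes that share a linked list need a way to remember where they are in it. Shafiei [12] specified a doubly-linked list in which they do so with *cursors*. When an item is deleted, all cursors at that item slide to the next one. Her implementation is non-blocking, and its move operations only read shared memory. A move takes $O(1)$ amortized steps. An update $op$ takes $O(\dot c(op))$, where $\dot c(op)$ is the largest number of cursors simultaneously active during $op$.

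The implementation relies on a garbage collector, which can free only what no cursor can reach. A removed node keeps a pointer to the node that took over its cursors, and that node may be removed in turn. For example, leave one cursor at the end of the list while another process repeatedly appends an item and deletes it. The list never has more than one item, but the idle cursor keeps one node alive for every insertion.

It is natural to ask whether this can be repaired. If moves may write, space $O(\ell+c)$ suffices for $\ell$ items and $c$ cursors, at least with a lock: each item records its cursors, and a deletion redirects them. If moves only read, an update does not know where the cursors are. Still, the collector discards whatever the cursors do not need, so one might hope for $O(\ell+c)$ again.

We show that the answer is the product of $\ell$ and $c$. The lower bound applies to deterministic implementations in the model of Section 3. It allows arrays, arbitrary computation on words and any atomic primitive on an object. The matching implementation uses union by rank to decide which node a deletion discards. Our results are as follows.

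- If moveLeft is read-only, the worst-case space is at least $(c-1)(\ell-1)$ words (Corollary 16).
- There is a linearizable, non-blocking list from single-word compare&swap (CAS) in which only updates write. Let $h=\min(\ell,\lfloor\log(m+1)\rfloor)$, where $m$ is the number of updates. The list uses $O(\ell+c+ch)$ words, and at most $ch+O(\ell+c)$ when no operation is pending. A move takes $O(h+1)$ steps in the worst case (Theorems 5 and 7).
- This list has Shafiei's amortized bounds. Alternatively, if every operation is charged $O(\log c)$, the remaining cost of an update depends only on the number of concurrent updates (Theorem 11).
- For $c\le\sqrt m$ and words of polylogarithmic size, suppose the list itself may use space polynomial in its maximum length and $\log m$. Then the optimal number of further objects per cursor is $\Theta(\min(\ell,\log m/\log\log m))$ (Theorem 12 and Corollary 17).
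- Fix the word size, and suppose that bounded lists take bounded space and only updates write. If the other operations have constant amortized cost, updates must cost $\Omega(c)$ (Theorem 18). So the linear dependence on the number of cursors in [12] is optimal for such implementations.

## 2 Related Work

Valois [17] used cursors in a non-blocking singly-linked list, and Sundell and Tsigas [15] used them in a doubly-linked list. In both, recovering a cursor may require CAS steps. The specification and the read-only recovery that we study are due to Shafiei [12]. We know of no earlier space bound for this specification.

Boehm [4] studied how much memory a stale pointer can retain, in order to bound the space used by conservative collectors. Ben-David et al. [2] designed a doubly-linked list of versions whose space is linear in its length plus a logarithmic term per process. Their list allows insertions at one end only, and their readers announce which versions they need.

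The closest lower bound is that of Attiya et al. [1]. They show that a class of message-passing protocols for collaborative editing needs metadata linear in the number of deletions. Our bound also comes from the need to remember where deleted items were. In our model, however, this information can be left to the collector, and we determine how much of it survives.

Sheffi and Petrank [13] prove that a reclamation scheme cannot be robust, widely applicable and easy to integrate at once. Their proof concerns reclamation for a particular list algorithm, whereas we allow any algorithm and assume perfect reclamation. Sulimany, Cory and Petrank [14] study the need for visible reads in a different setting, adaptive snapshots. Union-find with deletions [11] achieves linear space, but it is told when an element is no longer needed.

We use several known techniques.

- Union by rank is classical [16]. Bounding a rank by the number of coexisting sets is the argument behind Ershov's register count [6].
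- Section 8 uses wide trees in the spirit of Blum [3].
- Our updates flag nodes as in [12] and take effect through a status word as in [8, 9].
- That failed attempts are paid for by conflicts further along the structure is the idea of [5, 12]. We give a direct counting proof for our algorithm.
- Jayanti and Tarjan [10] use ranks to obtain a logarithmic dependence on the number of processes. For lower bounds, they make many processes repeat one expensive search, as we do in Theorem 18.
- The division of an execution into time windows in Section 9 follows the chronogram method of Fredman and Saks [7].

## 3 The Sequential Specification and the Model

We use the specification of [12]. A list is a sequence of items with values, ending in a marker EOL. Initially it contains only EOL. A cursor is located at an item, has two bits *invDel* and *invIns*, and is used only by the process that created it.

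The operations createCursor and resetCursor put a cursor at the first item, and destroyCursor discards it. The five operations below return invalidCursor if the cursor's *invDel* is set. An insertBefore also does so if *invIns* is set. Otherwise they act as follows.

- get returns the value of the cursor's item.
- moveLeft and moveRight move the cursor by one item and return true, or return false if there is no such item.
- insertBefore adds an item just before the cursor's item, sets *invIns* of the other cursors at the cursor's item, and returns true.
- delete returns false at EOL. Elsewhere, it removes the cursor's item, shifts all cursors at that item to the next item, sets *invDel* of all of them except its own, and returns true.

Every operation clears both bits of its own cursor. The *updates* are insertBefore and delete.

Memory consists of *objects*. An object is a nonempty array of words, with a type tag of at most $w$ bits that we do not count. A word holds a $w$-bit integer or a pointer. Local variables are also words. Pointers are *opaque*: they can only be copied, compared for equality and dereferenced. In particular, there are no weak references or finalizers. All processes know one *root* object. A step is an invocation, a response, an allocation, or an atomic access to one object. Implementations are deterministic, and operations that do not overlap with others terminate.

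The *space* of a configuration is the number of words in local variables and in objects reachable from them or from the root. A configuration is *quiescent* if no operation is pending. An operation is *read-only* if it never modifies an object reachable from the root or from another process's local variables.

A cursor is *active* from the invocation of its createCursor until its destroyCursor returns. Throughout, $\ell\ge1$ bounds the *length* of the list (excluding EOL) over the whole execution, $c$ bounds the number of active cursors, and $m$ bounds the number of updates. For an update $op$, let $\dot u(op)\le\dot c(op)$ be the largest number of updates simultaneously pending during $op$. Logarithms are base 2.

## 4 The Non-blocking Implementation

Deleting an item merges its cursors with those of the next item. One of the two nodes involved must be discarded and made to point to the other. In [12], it is always the node of the deleted item. We instead discard the node of lower rank, and let the survivor represent the next item. A discarded node keeps a single pointer, so it does not keep its former neighbours alive.

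Since a node can represent different items over time, a cursor also remembers a *Label*. A Label identifies an item, and is replaced whenever something is inserted just before that item. A *position* is a pair (*node*, *label*), and a cursor is a position held in local variables. The shared objects are as follows.

| Object | Fields |
|---|---|
| Item | *val* |
| Label | *item* |
| Version | *label*, *rank*, and positions *left* and *right* |
| Node | *state*, which points to a Version, an Info or a Node |
| Info | *nodes*[1..*n*], *old*[1..*n*], *new*[1..*n*], *status* |

Only *state* and *status* ever change. An Info describes an update, with $n=3$ for an insertion and $n=4$ for a deletion. We assume that a value or a rank fits in a word. Initially there are three Nodes, whose Versions have rank 0 and link them in order: the sentinel *head* (the root), a Node for EOL, and the sentinel *tail*. Between operations, a process keeps only its active cursors.

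```
 1  value(v: Node)
 2    r ← v.state
 3    if r is not an Info then return r
 4    let i be the index with r.nodes[i] = v
 5    if r.status = committed then return r.new[i] else return r.old[i]

 6  locate(p: Cursor): Version
 7    loop
 8      r ← value(p.node)
 9      if r is a Version then return r
10      p.node ← r                                           ▷ hop

11  createCursor(), resetCursor(p):  p ← value(head).right

12  get(p), moveLeft(p), moveRight(p)
13    V ← locate(p);  seen ← p.label;  p.label ← V.label
14    if seen.item ≠ V.label.item then return invalidCursor
15    get:        return V.label.item.val
16    moveLeft:   if V.left.node = head then return false
                  else { p ← V.left; return true }
17    moveRight:  if V.label.item.val = EOL then return false
                  else { p ← V.right; return true }

18  insertBefore(p, val), delete(p)
19    loop                                                   ▷ one attempt
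20      V ← locate(p)
21      if p.label.item ≠ V.label.item or (inserting and p.label ≠ V.label)
22        then { p.label ← V.label; return invalidCursor }
23      if deleting and V.label.item.val = EOL
          then { p.label ← V.label; return false }
24      for i ← 1 to n
25        nodes[i] ← (V.left.node if i = 1, else old[i−1].right.node)
26        old[i] ← nodes[i].state
27        if old[i] is an Info then { help(old[i]); begin next attempt }
28        if old[i] is a Node or (i = 2 and old[2] ≠ V) then begin next attempt
29      build new[1..n] and a position P as described below
30      if help(a fresh Info(nodes, old, new, inProgress))
          then { p ← P; return true }

31  help(I: Info): Boolean
32    ok ← true
33    for i ← 1 to n, while ok
34      CAS(I.nodes[i].state, I.old[i], I)                   ▷ flag
35      ok ← (I.nodes[i].state = I)
36    CAS(I.status, inProgress, (committed if ok, else aborted))   ▷ decide
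37    done ← (I.status = committed)
38    for i ← 1 to n                                         ▷ unflag
39      CAS(I.nodes[i].state, I, (I.new[i] if done, else a fresh copy of I.old[i]))
40    return done
```

**Detailed description of line 29.** Write $x,y,z,z'$ for the entries of *nodes*, and $X,Y,Z,Z'$ for the entries of *old*. Every Version placed in *new* is freshly allocated.

An insertion creates a Label $\lambda$ for a new Item, and a new Label $\mu$ for $Y$'s item. It creates a Node $u$ whose Version has label $\lambda$, rank 0, left position $Y.left$ and right position $P=(y,\mu)$. The entries of *new* are:

- for $x$, a copy of $X$ with $right=(u,\lambda)$;
- for $y$, a copy of $Y$ with $left=(u,\lambda)$ and $label=\mu$;
- for $z$, a copy of $Z$ with $left=P$.

For a deletion, the *survivor* $s$ is $y$ if $Y.rank>Z.rank$, and $z$ otherwise. The other of the two is the *loser*. Let $P=(s,Z.label)$. The entries of *new* are:

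- for $x$, a copy of $X$ with $right=P$;
- for $s$, a Version with fields $Y.left$, $Z.label$ and $Z.right$, whose rank is the larger of the two ranks, plus one if they are equal;
- for the loser, the Node $s$ itself;
- for $z'$, a copy of $Z'$ with $left=P$.

An update without contention uses 7 or 9 CAS steps, compared with 5 in [12]. As there, updates that involve disjoint sets of Nodes do not interfere.

## 5 Correctness Proof

A *flag*, *decision* or *unflag* is a successful CAS on line 34, 36 or 39, respectively. A *commit* is a decision that writes committed. The update that creates an Info is its *owner*.

Lemmas 1–3 and Invariant 4 are proved together, by induction on the length of the execution. So in Part 1 we may assume that the Nodes of each existing Info are distinct.

### Part 1: Flagging

**Lemma 1.** *No Version or Info is stored twice in the same state field.*

*Proof.* Consider the first violation. If an Info $I$ is stored twice in $I.nodes[i].state$, then $I.old[i]$ must have returned to that field in between, which is an earlier violation. If $I.new[i]$ is stored twice, then $I$ was stored twice before that. Every other Version is freshly allocated for the one step that stores it. ∎

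Each Version is built for one Node and is never stored in another. A Version can leave a *state* field only through a flag.

**Lemma 2.** *All flags of an Info $I$ precede its decision, and all its unflags follow the decision. Moreover:*

1. *If $I$ commits, all its Nodes hold $I$ at that step.*
2. *If $I$ aborts, there is a $j\le n$ such that $I$ flags exactly its first $j-1$ Nodes, and another Info's flag replaced $I.old[j]$ before the decision.*
3. *Once any call to help($I$) returns, no Node ever holds $I$.*

*Proof.* A process reaches line 39 only after $I$ is decided. Consider the process that makes the decision. If its *ok* is true, it saw every Node hold $I$, and none has been unflagged yet.

Otherwise, it saw the first $j-1$ Nodes hold $I$ and then saw that the $j$th did not. No unflag of $I$ had occurred, so the $j$th Node had never been flagged for $I$. Hence the process's CAS on that Node failed, and $I.old[j]$ had been replaced by another flag. By Lemma 1, $I$ never flags this Node, so no process gets past index $j$.

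In both cases, Lemma 1 rules out later flags of $I$. Lines 38–39 then give Statement 3. ∎

The *logical value* of a Node $v$ is $v.state$, unless this is an Info $I$ with $v=I.nodes[i]$. In that case it is $I.new[i]$ if $I$ has committed, and $I.old[i]$ otherwise. When speaking of logical values, we identify a Version with its copies made on line 39.

**Lemma 3.** *Logical values change only at commits. The commit of $I$ changes the logical value of each $I.nodes[i]$ from $I.old[i]$ to $I.new[i]$. A call to value($v$) returns the logical value of $v$ at some time during the call.*

*Proof.* The first two claims follow from Lemma 2. The value returned is correct at line 2, unless that line reads an Info that commits between lines 2 and 5. In that case it is correct just after the commit. ∎

### Part 2: The List

The Node created by an insertion is *born* when its Info commits. The three initial Nodes are born at the start. A born Node is *live* if its logical value is a Version. Otherwise it is *dead*, and its logical value is its *parent*. At birth, give each Node a real *key* strictly between the keys of its neighbours. Keys are used only in the proofs.

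**Invariant 4.** *The live Nodes form a doubly-linked list from head to tail, in increasing order of key, with EOL just before tail. Each left or right position in their logical values consists of the neighbour and its current Label. Cursors and parent pointers point to born Nodes other than sentinels. The Nodes of each Info have increasing keys.*

*Proof.* Every Version obtained on line 11, 13, 20 or 26 was the logical value of a live Node at some time. So its left and right pointers lead to born Nodes with smaller and larger keys, respectively. The tests on lines 16 and 17 keep cursors off the sentinels.

In an attempt, $nodes[1]$ is not *tail*, so $nodes[2]$ exists. If $old[2]=V$, then $nodes[2]=p.node$, so $nodes[3]$ exists. For a deletion, line 23 ensures that $nodes[3]$ is not *tail*, so $nodes[4]$ exists. The keys of these Nodes increase.

By Lemma 3, just before a commit the Info's Nodes are live and consecutive, with the logical values recorded in *old*. The construction on line 29 then preserves the invariant. ∎

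A dead Node stays dead, and its parent is live just after it dies. So following parents from a born Node $v$ leads to a live Node, which we call the *home* of $v$.

### Part 3: Linearizability

**Theorem 5.** *The implementation is linearizable.*

*Proof.* An update whose Info commits is linearized at the commit. This happens while the update is pending, and at most once per update. A destroyCursor is linearized at its invocation. Every other completed operation is linearized at the time given by Lemma 3 for its last call to value.

Apply the operations in this order to an abstract list. The *anchor* of a cursor is the position with which its most recently linearized operation leaves it. We show by induction that the items of the live Nodes form the abstract list, and that the following hold for every cursor. Here $(v,\lambda)$ is its anchor and $\mu$ is the current Label of the home of $v$.

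- The abstract cursor is at $\mu.item$.
- If *invDel* is set, then $\lambda.item$ has been deleted.
- Otherwise $\lambda.item=\mu.item$, and *invIns* is set exactly when $\lambda\ne\mu$.

Consider an operation that calls locate, at its linearization point. The Node $p.node$ was reached from the anchor by following parents, and its logical value is $V$. (For a committing update, this holds just before the commit because $old[2]=V$.) So $p.node$ is the anchor's home, and $V.label=\mu$. The tests on lines 14 and 21 therefore agree with the specification. By Invariant 4, so do the remaining responses and the change to the sequence of items.

Every operation, including createCursor and resetCursor, leaves as its anchor the correct live Node with its current Label. This corresponds to clearing both bits.

It remains to consider the other cursors at a commit. An insertion changes no home, and gives only $y$ a fresh Label for the same item. This corresponds to setting *invIns* at $y$. A deletion gives all cursors with home $y$ or $z$ the home $s$, with Label $Z.label$. Those from $z$ see no change of Label. Those from $y$ are now at the next item, and their anchors name a deleted item. ∎

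## 6 Space Analysis

The rank of a dead Node is the rank in its last Version. The *tree* of a live Node is the set of Nodes that have it as their home. Recall that $h=\min(\ell,\lfloor\log(m+1)\rfloor)$.

**Lemma 6.** *Ranks strictly increase along parent pointers and never exceed $h$. For every integer $t\ge0$, at most $m/2^t$ Nodes die with rank at least $t$.*

*Proof.* After a deletion, the survivor's rank exceeds the loser's. Ranks never decrease, so they increase along parent pointers.

We claim that the tree of a live Node of rank $r$ has at least $2^r$ Nodes, and that $r+1$ of them were once live simultaneously. This holds for $r=0$. Rank $r+1$ arises by merging two disjoint trees $T_1,T_2$ of rank $r$, which gives the size bound. Suppose $T_i$ had $r+1$ live Nodes at time $\tau_i$, where $\tau_1\le\tau_2$. Take a Node of $T_1$ that was live at $\tau_1$. Its home at time $\tau_2$ belongs to $T_1$. So $r+2$ Nodes of $T_1\cup T_2$ were live at $\tau_2$, proving the claim.

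Apart from the sentinels, at most $\ell+1$ Nodes are live at once. A tree has one live Node and at most $m$ dead ones. Hence $r\le h$.

For each Node that dies with rank at least $t$, take its tree at the moment it first had rank $t$. These trees are disjoint, because the rank of a Node's home never decreases and so reaches $t$ only once. Each has at least $2^t$ Nodes, all of which are dead at the end. At most $m$ Nodes die. ∎

**Theorem 7.** *The space is $O(\ell+c+ch)$ in every configuration, and at most $ch+O(\ell+c)$ in every quiescent configuration. Every operation other than an update is read-only and takes $O(h+1)$ steps.*

*Proof.* Call a Version *current* if it is in the *state* field of a live Node. Live Nodes, current Versions, and their Labels and Items occupy $O(\ell)$ words. The only Nodes that current Versions point to are live.

Local variables occupy $O(c)$ words, since help is not recursive. An Info is pointed to only by local variables and *state* fields. By Lemma 2, an Info in a *state* field belongs to the current attempt of a pending update. So $O(c)$ Infos are reachable.

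A reachable Version that is not current is pointed to by a local variable, a reachable Info or an unborn Node. An unborn Node is pointed to only by local variables and by the *new* Versions of the attempt that made it. Those Versions are in turn pointed to only by local variables and an Info. So there are $O(c)$ such Versions and unborn Nodes, with $O(c)$ further Labels and Items.

What remains are the dead Nodes reached by following parents from $O(c)$ starting points. By Lemma 6, each such chain has at most $h$ dead Nodes, and each Node is one word. In a quiescent configuration, the only starting points are the cursors.

Finally, locate visits Nodes of strictly increasing rank, so it makes at most $h+1$ calls to value. ∎

In particular, moves are wait-free whenever the length of the list is bounded. In [12], a move can run forever even on a bounded list.

## 7 Amortized Analysis

Fix a finite execution. An execution of line 10 is a *hop* from the old value of $p.node$. Apart from hops, each attempt and each operation other than an update takes $O(1)$ steps. We bound hops and attempts in turn.

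**Lemma 8.** *A cursor hops from a given Node at most once, and only if the cursor was active when that Node died.*

*Proof.* We show by induction that a Node assigned to $p.node$ is live at some time after the cursor became active and after the deaths of all Nodes the cursor has hopped from.

A Node assigned by a hop from $u$ is live just after $u$ dies. By the induction hypothesis for $u$, that time is late enough. A Node assigned on line 11, 16, 17 or 30 is live just after the operation's linearization point, which follows all earlier hops.

So the Nodes that a cursor hops from have strictly increasing times of death. Each of them dies between the cursor's activation and the hop. ∎

Suppose $I$ flags $v=I.nodes[i]$. The *tenure* of this flag is the interval from the owner's read of $old[i]$ on line 26 to the matching unflag, or to the end of the execution if there is none. By Lemma 2, a tenure lies within one attempt of the owner.

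**Lemma 9.** *Tenures on the same Node are disjoint. Let $T$ be a tenure on $v$ of an Info that aborts. Then $v$ is live throughout $T$, with a fixed right neighbour $v'$, and $T$ has a* successor: *a tenure on $v'$ whose flag occurs during $T$. No tenure is the successor of two tenures.*

*Proof.* By Lemma 1, during a tenure $v.state$ is first $I.old[i]$ and then $I$. Only one flag replaces a given Version, so tenures on $v$ are disjoint.

Suppose $I$ aborts. Then the logical value of $v$ is $I.old[i]$ throughout $T$. With $j$ as in Lemma 2, we have $i<j\le n$, and $v'=I.nodes[i+1]$ by line 25. The Version $I.old[i+1]$ is read after $T$ begins. Before the decision, a flag replaces it: a flag of $I$ if $i+1<j$, and a flag of another Info if $i+1=j$. We take the tenure of this flag as the successor.

At the time of that flag, $v$ is the left neighbour of $v'$ and $T$ is the only tenure in progress on $v$. So the successor determines $T$. ∎

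**Lemma 10.** *An update $op$ makes $O(\dot u(op)+g)$ attempts, where $g$ is the number of commits during $op$.*

*Proof.* Let $J$ be the interval of $op$, extended to the end of the execution if $op$ is pending. At each time in $J$, the *offset* of a live Node is its signed distance in the list from the home of $op$'s cursor. The *window* consists of the Nodes with offsets $-1,0,1,2$. Offsets change only at commits. A commit adds one Node or merges two adjacent Nodes, so it changes the offset of a Node that stays live by at most one.

Call a tenure *relevant* if its Node is in the window at some time that lies in both the tenure and $J$.

At most $g$ attempts of $op$ contain a commit. Consider any other attempt that leads to a retry. The Nodes it reads on line 26 are in the window, and it fails in one of three ways.

- It reads an Info from one of them. That Node is unflagged before the call to help returns.
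- It finds $old[2]\ne V$. Then the *state* of the home changed after locate last read it.
- Its own Info aborts. By Lemma 2, another Info flagged one of these Nodes after it was read.

In each case the attempt contains the flag or unflag of a relevant tenure. So it suffices to count relevant tenures.

Call a tenure *special* if it meets $J$ and at least one of the following holds:

- (a) it contains the first or last step of $J$;
- (b) its Info commits during $J$;
- (c) it contains a commit in $J$ just before or just after which its Node is in the window.

There are at most $8\dot u(op)$ tenures of type (a), $4g$ of type (b) and, by Lemma 9, $8g$ of type (c).

Let $T$ meet $J$ without being special. By (a), $T$ lies within $J$ and ends with an unflag. By (b), its Info aborts. So $T$ has a successor, which also meets $J$. By (c), if the Node of $T$ is ever in the window during $T$, then $T$ contains no commit and the offset is constant. Otherwise the Node stays on one side of the window throughout $T$.

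Starting from any relevant tenure, follow successors until a special tenure is reached. This must happen, because keys increase and the execution is finite. By Lemma 9, the tenures that lead to a given special tenure form a single path.

Consider the non-special tenures on such a path. If one has offset $o$ in the window, the next has offset $o+1$ at a time they share. If one lies to the right of the window, so does the next. Hence at most four of them are relevant. In total there are at most $5(8\dot u(op)+12g)$ relevant tenures. ∎

**Theorem 11.** *In a finite execution with $n_{\rm op}$ operations, the total number of steps is*
$$O\Big(n_{\rm op}+\sum_{\text{updates }op}\dot c(op)\Big).$$
*For every integer $t\ge0$, it is also*
$$O\Big((t+1)\,n_{\rm op}+\sum_{\text{updates }op}\big(\dot u(op)+c/2^t\big)\Big).$$
*In particular, the implementation is non-blocking.*

*Proof.* An update $op$ causes at most one commit, and that commit occurs during at most $\dot u(op)$ updates. By Lemma 10, there are $O(\sum\dot u(op))$ attempts in total.

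By Lemma 8, there are at most $\dot c(op)$ hops from the Node killed by $op$. This gives the first bound.

The hops of a single operation are from Nodes of increasing rank, so at most $t$ of them are from Nodes of rank below $t$. Let $m$ be the exact number of updates. By Lemmas 6 and 8, there are at most $cm/2^t$ other hops. This gives the second bound. ∎

Taking $t=\lceil\log c\rceil$, a move costs $O(1+\log c)$ and an update costs $O(\dot u(op)+\log c)$. The implementation does not need to know $t$ or $c$.

## 8 Shortening the Chains

A live Node can shorten chains by remembering some dead Nodes and keeping their parent pointers up to date.

**Theorem 12.** *For every $k\ge2$, there is a linearizable, non-blocking implementation from single-word CAS in which only updates write, with the following property. In a quiescent configuration, $O(k\ell)$ words are reachable from the root, and each cursor reaches $O(1+\min(\ell,\log_k(m+1)))$ further words.*

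*Proof.* Add to each Version an immutable array of at most $k-2$ dead Nodes, called its *wards*. A newly born Node has none. The *weight* of a Version is its number of wards plus one. A new Version of a Node keeps the wards of the old one, except when a deletion finds $Y.rank=Z.rank$. In that case $z$ survives as before, and there are two possibilities.

- If the weights of $Y$ and $Z$ sum to at least $k$, then the rank of $z$ increases and it has no wards.
- Otherwise $z$ *adopts* $y$. Its rank stays the same, and its wards become $y$ together with the wards of $Y$ and $Z$. After line 37, every helper of a committed adoption performs CAS$(u.state,y,z)$ for each ward $u$ of $Y$.

The new CAS steps affect only dead Nodes and change no home. They preserve the fact that a Node dies before its parent. So the proofs of Theorem 5 and Lemmas 8–10 still apply, with each attempt now taking $O(k)$ steps. The implementation is therefore linearizable and non-blocking.

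We claim that whenever $v.state$ is a Version, each of its wards $u$ has $u.state=v$. Such a pointer cannot change while $v$ is live, since the new CAS steps expect a dead Node. An adoption establishes the claim for $z$, because each helper redirects the wards of $Y$ and unflags $y$ before it tries to unflag $z$. No other update adds wards.

A ward has the same rank as the Node $v$ that lists it. It ceases to be anyone's ward only when $v$ gains rank, or loses without being adopted. From then on it points to $v$ forever.

Thus, in a quiescent configuration, every dead Node of rank $r$ points to one of the following: a live Node, a Node of higher rank, or an unadopted loser of rank $r$. An unadopted loser always points to a Node of higher rank. So a chain contains at most two dead Nodes of each rank.

By induction, a live Node of rank $r$ and weight $\gamma$ has at least $\gamma k^r$ Nodes in its tree. Hence $r\le\log_k(m+1)$. A rank still increases only when two equal ranks merge, so $r\le\ell$ as in Lemma 6. Finally, each live Node accounts for $O(k)$ words reachable from the root. ∎

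## 9 Lower Bounds

Fix any implementation whose moveLeft is read-only. In a *single-writer execution*, operations do not overlap, each process has one cursor, and only one process, the *writer*, performs updates. The others are *readers*.

An object is *visible* if it is reachable from the root or from the writer's local variables. Between operations, the *view* consists of the writer's local variables and the visible objects. A reader *pins* an object if it can reach the object but the object is not visible.

The writer cannot change an object that is not visible, or make it visible again. A bounded view cannot record where all deleted items went, so this information must be left in objects that drop out of the view. We make one cursor depend on information dropped during $\ell-1$ different periods.

### Part 1: Blocks

The writer works in *rounds* of three kinds. Each contains one update, and begins and ends with the writer's cursor at EOL.

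- $A$ appends an item of value 0, using insertBefore.
- $D_1$ deletes the last item, using moveLeft and delete.
- $D_2$ deletes the second-last item, using moveLeft twice, delete and moveRight.

Here "last" excludes EOL. Both kinds of deletion shorten the list by one. The difference is that $D_1$ sends the cursors at the last item to EOL, where they stay, while $D_2$ sends none there.

Fix integers $\ell\ge2$ and $S\ge1$, and let
$$N=(4Sw\ell)^2,\qquad M=N^{\ell}=(4Sw\ell)^{2\ell}.$$

A *0-block* is the round $A$. For $j\ge1$, a *$j$-block* is the round $A$ followed by $N$ *segments*. Each segment is a $(j-1)$-block followed by $D_1$ or $D_2$.

By induction, a $j$-block deletes only items that it appended, has at most $j+1$ of them in the list at once, and leaves exactly one, its *result*. It has $R_j$ rounds, where $R_j+1=2(1+N+\dots+N^j)\le4N^j$.

Let $C$ be a quiescent configuration of a single-writer execution in which the list is empty and the writer has its cursor. In Parts 1 and 2, assume that the view has at most $S$ words after every prefix of every $(\ell-1)$-block run from $C$. Number the rounds after $C$ as $1,2,\dots$.

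To compare different runs, we give names to visible objects. Those visible in $C$ are named $(0,1),(0,2),\dots$. Those allocated in round $s$ and visible at its end are named $(s,1),(s,2),\dots$, in order of allocation. From now on a view includes these names. Since the writer is deterministic and pointers are opaque, the view after round $s$ is determined by $s$, the preceding view and the kind of the round.

At most $Q=4N^{\ell-1}S$ names are used. A view can be written as $S$ symbols, with padding. Each symbol gives the content of one word and, if that word begins an object, the object's name and tag. The number of possible symbols is at most
$$(2^w+Q+1)(Q2^w+1)+1\le(Q2^{w+1})^2.$$
Put $B=Sw\ell\ge2$. The logarithm of the number of views is then at most
$$2S\big(w+3+\log S+(\ell-1)(4+2\log B)\big)\le12B+5B^2<16B^2=N.$$
So there are fewer than $2^N$ views.

**Lemma 13.** *Let $0\le j<\ell$. Consider any point at which a $j$-block is due to start within an $(\ell-1)$-block run from $C$. There are $j$-blocks $\pi,\pi_1,\dots,\pi_j$ starting at this point, and round numbers*
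$$\tau\le a_1<b_1\le a_2<b_2\le\dots\le a_j<b_j$$
*within them, with the following properties.*

1. *The blocks $\pi$ and $\pi_r$ differ only in rounds $a_r+1,\dots,b_r$, and give the same view after round $b_r$.*
2. *Round $\tau$ is an $A$. An idle cursor placed at the item it appends is at the result of $\pi$ after $\pi$, but is at EOL after each $\pi_r$.*

*Proof.* For $j=0$, let $\tau$ be the only round. Suppose $j\ge1$.

For each $e\in\{D_1,D_2\}^N$, define a $j$-block $\pi(e)$ from left to right. Its $i$th segment consists of the main block supplied by the induction hypothesis at that point, followed by $e_i$. We make the same choice whenever the preceding rounds are the same.

There are fewer than $2^N$ views, so two distinct sequences $e,e'$ give the same final view. Let $i$ be the first index where they differ, with $e_i=D_2$ and $e'_i=D_1$. The two blocks agree through the $(j-1)$-block $\sigma$ of segment $i$.

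Put $\pi=\pi(e)$ and $\pi_j=\pi(e')$. Let $a_j$ be the last round of $\sigma$, and $b_j$ the last round of $\pi$. Take $\tau$ and the earlier $a_r,b_r$ from the induction hypothesis for $\sigma$. For $r<j$, obtain $\pi_r$ from $\pi$ by replacing $\sigma$ with its variant $\sigma_r$. Statement 1 follows.

In $\pi$, the cursor is at the last item after $\sigma$, and $e_i=D_2$ leaves it there. Each later segment appends one item after it. Then $D_1$ removes that item, or $D_2$ shifts the cursor onto it. So the cursor ends at the result of $\pi$.

In $\pi_j$, the round $e'_i=D_1$ sends the cursor to EOL. In $\pi_r$ with $r<j$, it is at EOL after $\sigma_r$. In both cases it stays there. ∎

### Part 2: What a Cursor Must Read

An object *drops out* during a sequence of rounds if it is visible at their start or is allocated by the writer during them, and is not visible at their end.

**Lemma 14.** *Take $\pi$ and $\tau$ from Lemma 13 with $j=\ell-1$. Choose any set of readers whose cursors are at EOL in $C$ with invDel clear. Run $\pi$ from $C$, and let each chosen reader call moveLeft after round $\tau$. If any one of them then calls get twice, it accesses at least $\ell-1$ distinct objects that dropped out during $\pi$.*

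*Proof.* Call this execution $E$, and let $E_r$ be the same execution with $\pi_r$ in place of $\pi$. The moves do not change the view, and they put the cursors at the item appended in round $\tau$. The reader's first get clears *invDel*. By Lemma 13, its second get returns 0 in $E$ and EOL in $E_r$.

Let $F_r$ be the set of objects that drop out during rounds $a_r+1,\dots,b_r$ of $E$. An object that has dropped out never becomes visible during $\pi$, so $F_1,\dots,F_{\ell-1}$ are disjoint. We show that the gets access an object in each $F_r$.

The executions $E$ and $E_r$ are identical up to the configuration $C'$ just before round $a_r+1$. Match their objects as follows.

- Objects that exist in $C'$ are matched with themselves.
- Objects visible after round $b_r$ are matched by name. This is consistent with the first rule.
- Objects allocated after round $b_r$ are matched in order of allocation. The writer behaves identically in those rounds, since it starts them with the same view.

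This is a partial bijection. Just before the gets, consider an object of $E$ outside $F_r$. One possibility is that it existed in $C'$ without being visible, and so has not changed since then in either execution. Otherwise, it was visible after round $b_r$ or was allocated later, and the writer has treated it identically in both executions since then. In either case it is matched, and its contents agree with those of its partner, with matched pointers in corresponding words. The reader's local variables also agree, since they have not changed since $C'$.

Pointers are opaque. So as long as the reader accesses no object of $F_r$ in $E$, it takes corresponding steps in $E_r$, and these steps preserve the agreement. Its responses differ, so it must access an object of $F_r$. ∎

### Part 3: Space and Time

**Theorem 15.** *Let $\ell,c\ge2$, and suppose moveLeft is read-only. Suppose the view has at most $S$ words in all single-writer executions with $c$ cursors, length at most $\ell$ and at most $c(4Sw\ell)^{2\ell}$ updates. Then one of these executions reaches a quiescent configuration in which the list is empty and the readers pin $(c-1)(\ell-1)$ distinct objects.*

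*Proof.* Create all $c$ cursors while the list is empty. For each reader in turn, run the execution of Lemma 14 with only that reader chosen, omitting the gets. Then empty the list with a round $D_1$. Each such phase uses at most $4N^{\ell-1}\le M$ updates. The readers not yet used remain at EOL with *invDel* clear.

At the end of a reader's block, two gets would access $\ell-1$ objects that dropped out during the block. These objects are therefore reachable from the root or from the reader's local variables. They are not visible, so each is reached from the reader's local variables along a path with no visible object on it.

The writer cannot change these paths, and neither can the read-only moves of other readers. So the objects stay pinned. Objects that drop out in different phases are distinct. ∎

**Corollary 16.** *For every word size and all $\ell,c\ge2$, every implementation with a read-only moveLeft has an execution with $c$ cursors and length at most $\ell$ that reaches a quiescent configuration of space at least $(c-1)(\ell-1)$.*

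*Proof.* If the space of such configurations is unbounded, there is nothing to prove. Otherwise, apply Theorem 15 with $S$ equal to its maximum. ∎

With Theorem 7, this shows that the optimal worst-case quiescent space is $c\ell\pm O(c+\ell)$, provided a rank fits in a word. The lower bound holds even if createCursor, destroyCursor and get may write, so registering the cursors does not help.

The executions in Theorem 15 are long. For executions of a given length, we obtain the following bound.

**Corollary 17.** *Fix $\alpha\ge2$. Let $m$ be sufficiently large, $2\le c\le\sqrt m$ and $\ell\ge2$. Consider implementations with a read-only moveLeft and $w\le(\log m)^\alpha$ that satisfy the following condition for every $\ell'\ge2$: the view has at most $(\ell'\log m)^\alpha$ words in single-writer executions with $c$ cursors, at most $m$ updates and length at most $\ell'$. For such executions of length at most $\ell$, the optimal worst-case number of pinned objects in a quiescent configuration is*
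$$\Theta\big(c\cdot\min(\ell,\ \log m/\log\log m)\big).$$

*Proof.* For the upper bound, use Theorem 12 with $k=\lceil\log m\rceil$. In a single-writer execution, the writer's cursor is at a live Node between operations. So the view has $O(\ell'\log m)$ words.

For the lower bound, let
$$\ell'=\min\Big(\ell,\Big\lfloor\frac{\log m}{(12\alpha+8)\log\log m}\Big\rfloor\Big),\qquad S=\lfloor(\ell'\log m)^\alpha\rfloor.$$
Then $4Sw\ell'\le(\log m)^{3\alpha+2}$, so $c(4Sw\ell')^{2\ell'}\le c\sqrt m\le m$. Apply Theorem 15 with $\ell'$. ∎

Lemma 14 also bounds time, because many readers can be made to follow the same expensive path.

**Theorem 18.** *Suppose createCursor, moveLeft and get are read-only. Let $t\ge1$ be an integer and let $\ell=4t+2$. Suppose the space is at most $S$ whenever a single process with one cursor runs alone and keeps the length at most $\ell$. If every single-writer execution with $c$ cursors takes at most $t$ amortized steps per operation, plus $U\ge0$ per update, then*
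$$U\ge\frac{c-1}{(4Sw\ell)^{2\ell}}-t.$$

*Proof.* Create all $c$ cursors while the list is empty. The readers do not affect the view, so Lemma 14 applies. Choose all $c-1$ readers, and let each call get twice at the end. Since get is read-only, each reader behaves as if it were the first to do so. It therefore takes at least $\ell-1=4t+1$ steps.

Each reader performs four operations. The writer performs at most $1+4R_{\ell-1}\le M$. Hence
$$(c-1)(4t+1)\le 4t(c-1)+(t+U)M,$$
which gives the claim. ∎

For fixed $t$, $w$ and $S$, this gives $U=\Omega(c)$, matching the first bound of Theorem 11. For implementations that use linear space when one process runs alone, it gives $U\ge(c-1)/(2tw)^{O(t)}-t$. The second bound of Theorem 11 has the corresponding term $c/2^t$.

## 10 Conclusion

A cursor that moves without writing and never loses its place must, in the worst case, keep alive about as many objects as the list has ever held at once. Union by rank meets this bound, and it can be made non-blocking without losing the amortized guarantees of [12].

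Three questions remain open. If the list itself must use linear space, we know only that the cost per cursor in an execution with $m\ge c^2$ updates and $O(\log m)$-bit words lies between $\Omega(\min(\ell,\log m/\log\log m))$ and $O(\min(\ell,\log m))$. The bases of the exponentials in Theorems 11 and 18 differ. Finally, our lower bounds do not address the expected cost of randomized implementations.
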